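# SHARP THRESHOLDS FOR THE RECONFIGURATION BOTTLENECK OF HALFSPACES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The reconfiguration bottleneck of two hypotheses is the least error budget under which local edits lead from one to the other. For a class that evaluates clauses, it is known to be PSPACE-hard to approximate, with an unspecified gap. We obtain sharp gaps for halfspaces. On the integer grid it is PSPACE-hard to distinguish bottleneck loss $0$ from bottleneck loss above $\frac12-\epsilon$, while loss $\frac12$ always suffices to join two consistent halfspaces. In the chamber model, distinguishing loss at most $a$ from loss above $b$ takes polynomial time when $b\ge\min(2a,\frac{1+a}2)$ and is NP-hard otherwise. For $a\le\frac3{20}$ the hard range splits exactly at $2a-a^2$: the problem is PSPACE-complete below this value and NP-complete from it on. In particular, agnostic halfspace reconfiguration is PSPACE-complete, as had been conjectured, and the optimal approximation factor for its bottleneck is $2$.

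## 1 INTRODUCTION

Replacing one classifier by another through small edits may force a detour through worse classifiers. Anonymous (2027) measures this cost by the *reconfiguration bottleneck* $\beta$: the minimum, over paths between the two hypotheses, of the largest number of errors on the path. The main hardness theorem for this quantity (Theorem 1.5 there) concerns assignments evaluated on clauses of width three. For some unspecified $\epsilon_0>0$, it is PSPACE-hard to distinguish $\beta=0$ from $\beta>\epsilon_0t$ on samples of size $t$.

That theorem is a translation of a result on satisfiability, and it does not reach the geometric classes used in learning. The same paper introduces two models for halfspaces, one on a grid and one on the chambers of a hyperplane arrangement. It asks whether their bottleneck is hard to approximate. It also conjectures that reachability in the chamber model is PSPACE-complete, leaving even NP-hardness open.

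We prove the conjecture and extend the inapproximability theorem to both models, with optimal constants.

### 1.1 Our Results

Throughout, $t$ is the sample size and the dimension $d$ is part of the input. Section 2 defines the models.

**The grid.** Here a hypothesis is a vector in $\mathbb Z^d$, and a move changes one coordinate by one.

**Theorem 1.1.** *For every $\epsilon>0$, the following promise problem in the grid model is PSPACE-hard: given a sample and two consistent weights, decide whether $\beta=0$ or $\beta>(\frac12-\epsilon)t$. The constant is optimal, since any two consistent weights have $\beta\le t/2$.*

The examples in the reduction are integer vectors whose $\ell_1$-norm is bounded in terms of $\epsilon$. The hardness also holds when the weights are confined to $\{0,1\}^d$, which is the single-bit setting of the theorem for clauses.

**The chamber model.** Here the weights are real, and a move crosses one hyperplane of the sample. Let $\mathrm{GAP}(a,b)$ be the problem of distinguishing $\beta\le at$ from $\beta>bt$.

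**Theorem 1.2.** *Fix rationals $0<a\le b<1$.*

1. *If $b\ge\min(2a,\frac{1+a}2)$, then $\mathrm{GAP}(a,b)$ is in P. Otherwise it is NP-hard.*
2. *If $b\ge 2a-a^2$, then $\mathrm{GAP}(a,b)$ is in NP.*
3. *If $b<2a-a^2$ and $a\le\frac3{20}$, then $\mathrm{GAP}(a,b)$ is PSPACE-complete.*

For $a\le\frac3{20}$ this classifies every gap, including the boundary cases.

| Range of $b$ | Complexity of $\mathrm{GAP}(a,b)$ |
|---|---|
| $a\le b<2a-a^2$ | PSPACE-complete |
| $2a-a^2\le b<2a$ | NP-complete |
| $2a\le b$ | in P |

**Corollary 1.3.** *The following hold in the chamber model, for every sufficiently small $\epsilon>0$.*

1. *Deciding whether two chambers are connected within a given error budget is PSPACE-complete.*
2. *A number in $[\beta,2\beta]$ is computable in polynomial time. Computing one in $[\beta,(2-\epsilon)\beta]$ is PSPACE-hard.*
3. *The bottleneck can be estimated within $t/6$ in polynomial time. Estimating it within $(\frac16-\epsilon)t$ is NP-hard.*

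### 1.2 Our Techniques

**A conserved mass on the grid.** We encode an assignment by integer tables recording its restrictions to small sets of variables. A sum with random signs tests that the tables agree and have small support. These tests do not single out one assignment, because short integer combinations of encodings also pass. We therefore decode a weight to a *signed* combination of nearly satisfying assignments. The total coefficient on assignments reachable from the source is the same at every step of a low-error path.

**A test with a sharp barrier.** For chambers we construct a random linear form that is negative on each basis vector with probability $\alpha$. On every vector without a dominant coordinate, it is nonpositive with probability almost $2\alpha-\alpha^2$ or more. Applying it to tuples of clauses gives PSPACE-hardness.

**Shortcuts.** Among sufficiently many sets of density at most $a$, two have a union of density at most $2a-a^2$. A segment between two weights errs only on the union of their error sets. Long paths can therefore be shortened at this cost, which gives membership in NP.

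### 1.3 Other Related Work

**Reconfiguration.** Both PSPACE reductions start from the gap theorem of Hirahara & Ohsaka (2024a), in the bounded-occurrence form due to Ohsaka (2026). For clauses of large width $q$, the optimal gap is of order $1/q$ (Hirahara & Ohsaka, 2025).

For arbitrary $q$-ary constraints over large alphabets, Hirahara & Ohsaka (2026) locate the boundary between PSPACE-hardness and membership in NP at approximation factor $2^{1-q}$. They were the first to exhibit a PSPACE-complete reconfiguration problem with an NP-complete range of approximation. Their reduction also encodes assignments by restrictions and interpolates between nearby decoded assignments. It relies on unique decoding, and its constraints are not halfspaces.

The factor $2$ is also the threshold for set cover reconfiguration (Ito et al., 2011; Hirahara & Ohsaka, 2024b). The classical reduction from covering to halfspace errors (Höffgen et al., 1995) suggests another route to the first two parts of Corollary 1.3, but it does not control the gap as a fraction of $t$. Exact reconfiguration of integer linear systems on bounded domains was classified by Kimura & Suzuki (2021).

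**Hardness of learning.** Several of our tools come from static problems. Encoding labels by unit vectors subject to linear equations goes back to Arora et al. (1997). Our tables are integer versions of those of Sherali & Adams (1990). Combining linear equations with random signs is a technique of Guruswami & Raghavendra (2009), whose theorem we also use directly; see also Feldman et al. (2009). Decoding from a random seed follows the pattern of direct product decoding (Impagliazzo et al., 2012) and correlation rounding (Barak et al., 2011). The counting behind the shortcuts is that of the Johnson bound (Johnson, 1962).

### 1.4 Discussion

The two models differ at zero error. Real weights can follow the segment between two separators, so their bottleneck vanishes. Integer weights may have to misclassify almost half the sample.

In the chamber model, the bottleneck exceeds the larger endpoint error by at most $t/3$ (Lemma B.1). The planar three-fold barrier of Anonymous (2027, Proposition 1.8) is therefore as high as a barrier in that model can be in any dimension.

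Our theorems concern halfspaces and leave the constant $\epsilon_0$ for the clause class unchanged.

### 1.5 Open Problems

**Larger error rates.** We do not determine where PSPACE-hardness ends when $a>\frac3{20}$. Unless P = PSPACE, the answer cannot always be $2a-a^2$, because this exceeds $\frac{1+a}2$ when $a>\frac12$.

**Binary weights.** The upper bound $t/2$ uses large weights. We do not know the optimal gap on $\{0,1\}^d$.

### 1.6 Paper Organization

Section 2 gives the definitions and the imported results. Appendix A proves Theorem 1.1. Appendix B proves the first two parts of Theorem 1.2, and Appendix C proves the third part and Corollary 1.3.

## 2 PRELIMINARIES

### 2.1 Halfspaces and the Two Models

Multiplying each example by its label, we take all labels to be $+1$. A *sample* is then a sequence $x_1,\dots,x_t$ of nonzero vectors in $\mathbb Q^d$, with repetitions allowed. The *error set* of $w\in\mathbb R^d$ is $E(w)=\{i:\langle w,x_i\rangle\le0\}$, and $e(w)=|E(w)|$. The weight $w$ is *consistent* if $e(w)=0$. We often specify an example by the linear form it defines.

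**Definition 2.1 (Grid model).** The vertices are the points of $\mathbb Z^d$. Two are adjacent when they differ by one in a single coordinate.

By scaling, this covers grids of every resolution.

**Definition 2.2 (Chamber model).** A weight is *generic* if it lies on none of the hyperplanes $x_i^\perp$. The vertices are the *chambers*, the connected components of the set of generic weights. Two chambers are adjacent when exactly one of the distinct hyperplanes separates them, or equivalently when they share a facet.

The error set is constant on a chamber. A chamber is given by its sign vector, and linear programming decides whether a sign vector describes a chamber. Reachability within a budget is in PSPACE, by guessing a path and applying Savitch's theorem (Anonymous, 2027, Remark D.14).

In either model, $\beta$ is the least $k$ such that the two given vertices are joined through vertices of error at most $k$. A promise problem belongs to a complexity class if some language in that class contains all its yes-instances and none of its no-instances.

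### 2.2 Imported Results

**Proposition 2.3 (Hirahara & Ohsaka, 2024a, with Ohsaka, 2026, Theorem 3.1).** *There are constants $\epsilon_0\in(0,1)$ and $B$ for which the following promise problem is PSPACE-hard. The input is a CNF formula with $C$ clauses and two satisfying assignments $s,g$. Each clause has three distinct variables, and each variable occurs in at most $B$ clauses. In a yes-instance, single-variable flips lead from $s$ to $g$ through satisfying assignments. In a no-instance, every sequence of flips from $s$ to $g$ visits an assignment violating more than $\epsilon_0C$ clauses.*

The cited statement has three distinct literals per clause, and deleting tautologies gives this form. We discard unused variables. We may assume that $C$ exceeds any given constant, since smaller instances can be solved directly.

Call a tuple of clauses *disjoint* if no two of its entries share a variable. A uniform tuple of $r$ clauses is disjoint with probability at least $1-3Br^2/C$.

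**Proposition 2.4 (Guruswami & Raghavendra, 2009).** *For every $\eta>0$, it is NP-hard to distinguish samples of size $n$ on which some generic weight has error at most $\eta n$ from samples on which every generic weight has error at least $(\frac12-\eta)n$.*

The cited theorem allows a threshold. Appending a constant coordinate and perturbing the threshold to remove ties gives this form.

**Lemma 2.5 (Erdős, 1945).** *If $c\in\mathbb Z^n$ has at least $k\ge1$ nonzero entries and $\xi$ is uniform in $\{\pm1\}^n$, then $\langle\xi,c\rangle$ takes each value with probability at most $k^{-1/2}$.*

**Lemma 2.6 (de Bruijn et al., 1951).** *In the coordinatewise order on $\{-1,0,1\}^j$, the vectors of sum zero form an antichain of maximum size.*

## AI USE STATEMENT

This paper and its proofs were produced by Claude (Anthropic).

## REPRODUCIBILITY STATEMENT

The appendices derive all results from Section 2. No step depends on a computer calculation.

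## A THE OPTIMAL GAP ON THE GRID

### A.1 Half the Sample Can Be Kept Correct

**Lemma A.1.** *Any two consistent weights $w_0,w_1\in\mathbb Z^d$ have $\beta\le t/2$.*

*Proof.* Group the examples by the position of their first nonzero entry. After reflecting coordinates, that entry is positive for at least half of each group. Let $G$ consist of these examples, so $|G|\ge t/2$. Choose an integer $M\ge\max(\|w_0\|_\infty,\|w_1\|_\infty,1)$ such that $Mx_l>\sum_{j>l}|x_j|$ whenever $x\in G$ has first nonzero entry $x_l$.

Starting from either endpoint, raise coordinate $j$ to $M^{d+1-j}$, for $j=1,\dots,d$ in order. Consider $x\in G$ with first nonzero position $l$. During the stages $j\le l$, its inner product with the weight does not decrease, so it stays positive. During later stages, coordinate $l$ equals $M^{d+1-l}$ and every subsequent coordinate has absolute value at most $M^{d-l}$. The inner product is then positive by the choice of $M$.

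Both endpoints thus reach $(M^d,\dots,M)$ without an error on $G$. □

### A.2 The Construction

Fix $\epsilon\in(0,\frac1{10})$. We prove hardness with gap $\frac12-2\epsilon$, which suffices. Choose the following constants in order, where $K,\ell,N,n,H,L$ are positive integers:

- $K\ge144/\epsilon^2$ and $\eta=\min(\epsilon_0/4,1/20)$;
- $\ell$ with $K^2(1-\epsilon_0/2)^\ell\le\frac14$;
- $N$ with $\Pr[\mathrm{Bin}(N,\eta)\le K]\le\epsilon/4$;
- $\delta=\epsilon\eta/(4N)$, $n=N\ell$, and $H=2^{3n+1}+1$;
- $L$ with $\Pr[\mathrm{Bin}(L,\delta)\le KH^2]\le\epsilon/2$.

Take an instance of Proposition 2.3, and write $V(T)$ for the set of variables in a tuple $T$ of clauses.

**Weights.** A weight $z$ consists of a table $z_U:\{0,1\}^U\to\mathbb Z$ for every set $U$ of at most $3n$ variables. The table $z_\emptyset$ is a single integer, which we call $h(z)$. For $f:\{0,1\}^W\to\mathbb Z$ and $U\subseteq W$, the *marginal* of $f$ on $U$ is
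$$f^{\downarrow U}(p)=\sum_{p':\,p'|_U=p}f(p').$$
The *encoding* $z(\pi)$ of an assignment $\pi$ has $z_U=\mathbf 1_{\pi|_U}$, the indicator of the restriction of $\pi$, for every $U$. The endpoints are $z(s)$ and $z(g)$.

**Residuals.** Let $T$ be a tuple of at most $n$ clauses, and let $W=V(T)$. The integer vector $\rho_T(z)$ lists

- $z_U(p)-z_W^{\downarrow U}(p)$, for all $U\subseteq W$ and $p\in\{0,1\}^U$;
- $z_W(p)$, for all $p$ that violate a clause of $T$.

We say that $T$ *passes* at $z$ if $\rho_T(z)=0$, and *fails* otherwise. If $T$ passes, so does each of its subtuples. Indeed, marginals compose, and every point in the support of a marginal is the restriction of a point in the original support.

**Examples.** Draw independent uniform $n$-tuples $T_0,\dots,T_L$ of clauses, and independent uniform sign vectors $\xi_0,\dots,\xi_L$ of the appropriate lengths. Put
$$X(z)=H\langle\xi_0,z_{V(T_0)}\rangle+\sum_{l=1}^L\langle\xi_l,\rho_{T_l}(z)\rangle .$$
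The sample contains the linear form $X(z)+3Hh(z)$ once for each outcome in which the concatenation of $T_0,\dots,T_L$ is disjoint. It is computable in polynomial time, and its examples have bounded $\ell_1$-norm.

The retained outcomes are equally likely, and for large $C$ their total probability is at least $1-\epsilon$. Hence, with the probability taken over all outcomes,
$$e(z)/t\ \ge\ \Pr[X(z)+3Hh(z)\le0]-\epsilon. \tag{1}$$

**Lemma A.2 (Completeness).** *Encodings of satisfying assignments are consistent. In a yes-instance, the endpoints are joined by consistent weights with all coordinates in $\{0,1\}$.*

*Proof.* At the encoding of a satisfying assignment, all residuals vanish, $|X|=H$, and $h=1$. Every example is therefore positive there, and in particular is a nonzero form.

Let satisfying assignments $\pi,\pi'$ differ in variable $i$. For each $U\ni i$ in turn, lower $z_U(\pi|_U)$ to $0$ and then raise $z_U(\pi'|_U)$ to $1$. Throughout, $h=1$ and each table has $\ell_1$-norm at most one. Thus $\|\rho_T\|_1\le2\cdot2^{3n}+1=H$ for all $T$, and $\rho_T=0$ if $i\notin V(T)$. In each example, at most one of the tuples contains $i$. So $|X|\le2H$, and $X+3Hh>0$. □

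### A.3 Decoding a Weight of Low Error

Call $z$ *accurate* if $h(z)\le2$ and $e(z)\le(\frac12-2\epsilon)t$. For a fixed $z$, let $\nu(T)$ be the size of the support of $z_{V(T)}$.

**Lemma A.3.** *If $z$ is accurate, then a uniform $n$-tuple $T$ satisfies $\Pr[\nu(T)\le K]\ge\epsilon$ and $\Pr[T\text{ fails}]\le\delta$.*

*Proof.* By (1), $\Pr[X\le-6H]\le\frac12-\epsilon$. Since $X$ is symmetric,
$$\Pr[|X|<6H]\ge2\epsilon. \tag{2}$$

Condition on everything except $\xi_0$. The event in (2) confines $\langle\xi_0,z_{V(T_0)}\rangle$ to at most $12$ integers. If $\nu(T_0)>K$, its conditional probability is at most $12/\sqrt K\le\epsilon$, by Lemma 2.5. So (2) gives the first claim.

Suppose the second claim is false. Then, with probability at least $1-\epsilon/2$, more than $KH^2$ of the tuples $T_1,\dots,T_L$ fail. In that case their residuals together have more than $KH^2$ nonzero entries. Conditioned on the tuples and on $\xi_0$, the event $|X|<6H$ then has probability at most $12H/\sqrt{KH^2}\le\epsilon$. Its total probability is at most $3\epsilon/2$, contradicting (2). □

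**Definition A.4 (Explanation).** An integer-valued function $\lambda$ on the assignments *explains* $z$ if

1. its support has at most $K$ assignments, each violating at most $\epsilon_0C/2$ clauses;
2. $z_{V(J)}=\lambda^{\downarrow V(J)}$ for at least $\frac9{10}$ of the $\ell$-tuples $J$ of clauses.

**Lemma A.5.** *Every accurate weight has an explanation.*

*Proof.* We first find a tuple whose table rarely gains support when the tuple is extended. We then read the assignments off its extensions.

*Step 1: a seed.* Write a uniform $n$-tuple as $T=J_1\cdots J_N$, a concatenation of independent $\ell$-tuples, and let $P_j=J_1\cdots J_j$ for $0\le j\le N$. Let $J$ be a further independent uniform $\ell$-tuple. Call a prefix $P=P_j$ with $j<N$

- *stable* if $\Pr_J[\nu(PJ)>\nu(P)]\le\eta$;
- *reliable* if $\Pr_J[PJ\text{ fails}]\le\eta$.

For $1\le j\le N$, let $I_j$ indicate that $P_{j-1}$ is stable or $\nu(P_j)>\nu(P_{j-1})$. Conditioned on any value of $P_{j-1}$, we have $I_j=1$ with probability at least $\eta$. So $\sum_jI_j$ stochastically dominates $\mathrm{Bin}(N,\eta)$, and it is at most $K$ with probability at most $\epsilon/4$.

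The tuple $T$ fails with probability at most $\delta\le\epsilon/4$. A failing prefix makes $T$ fail, so by Markov's inequality each $P_{j-1}$ is unreliable with probability at most $\delta/\eta$. Some prefix is unreliable with probability at most $N\delta/\eta=\epsilon/4$.

Since $\Pr[\nu(T)\le K]\ge\epsilon$, some $T$ with $\nu(T)\le K$ avoids all three of these events. This $T$ passes, and taking a marginal cannot enlarge a support. Hence
$$0\le\nu(P_0)\le\dots\le\nu(P_N)\le K.$$
This sequence increases at most $K$ times, while $\sum_jI_j>K$. So some prefix $P$ is stable. It is also reliable, and $\nu(P)\le K$.

*Step 2: the assignments.* Let $U=V(P)$, and let $A$ be the support of $z_U$. Call $J$ *good* if $PJ$ passes and $\nu(PJ)\le\nu(P)$. At least a $1-2\eta$ fraction of the $\ell$-tuples are good.

For good $J$, the table $z_U$ is a marginal of $z_{V(PJ)}$. So each $p\in A$ has an extension in the support of $z_{V(PJ)}$. That support has at most $|A|$ elements. It therefore consists of exactly one extension of each $p\in A$, carrying the value $z_U(p)$. For $i\in V(J)$, the same description holds for the marginal $z_{U\cup\{i\}}$.

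For $p\in A$, define an assignment $\pi_p$ as follows. On $U$ it equals $p$. If $i$ occurs in a good tuple, take the value at $i$ from the unique extension of $p$ in the support of $z_{U\cup\{i\}}$. This rule does not depend on the good tuple. Set all other variables to $0$, and put
$$\lambda=\sum_{p\in A}z_U(p)\mathbf 1_{\pi_p}.$$

For every good $J$ we have $\lambda^{\downarrow V(PJ)}=z_{V(PJ)}$, and hence $\lambda^{\downarrow V(J)}=z_{V(J)}$. Since $2\eta\le\frac1{10}$, the second condition holds. Each $\pi_p$ satisfies all clauses of every good $J$, because $PJ$ passes. The first clause of a uniform $J$ is uniform, so $\pi_p$ violates at most $2\eta C\le\epsilon_0C/2$ clauses. □

### A.4 The Conserved Mass

Let $\mathcal R$ be the set of assignments reachable from $s$ by flips, visiting only assignments that violate at most $\epsilon_0C$ clauses. Write $\lambda(\mathcal R)=\sum_{\pi\in\mathcal R}\lambda(\pi)$.

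**Lemma A.6.** *If $z,z'$ differ in at most one coordinate and are explained by $\lambda,\lambda'$, then $\lambda(\mathcal R)=\lambda'(\mathcal R)$.*

*Proof.* Let $Z$ be the union of the two supports. Take $\pi\in Z\cap\mathcal R$ and $\pi'\in Z\setminus\mathcal R$. More than $\epsilon_0C/2$ clauses contain a variable on which they differ. Otherwise, flipping these variables one at a time would lead from $\pi$ to $\pi'$ with at most $\epsilon_0C/2+\epsilon_0C/2$ violated clauses, placing $\pi'$ in $\mathcal R$.

There are at most $K^2$ such pairs. For a uniform $\ell$-tuple $J$, the probability that some pair agrees on $V(J)$ is thus at most $K^2(1-\epsilon_0/2)^\ell\le\frac14$.

The weights $z,z'$ differ in at most one table, whose variables occur in at most $3nB$ clauses. So $z_{V(J)}\ne z'_{V(J)}$ with probability at most $3nB/C\le\frac1{10}$. Each explanation disagrees with its weight on $V(J)$ with probability at most $\frac1{10}$.

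These four probabilities sum to less than one. Hence some $J$ separates every pair and satisfies $\lambda^{\downarrow V(J)}=\lambda'^{\downarrow V(J)}$. Let $\Pi$ be the set of restrictions to $V(J)$ of the members of $Z\cap\mathcal R$. A member of $Z$ lies in $\mathcal R$ exactly when its restriction lies in $\Pi$. Summing the common marginal over $\Pi$ therefore gives both $\lambda(\mathcal R)$ and $\lambda'(\mathcal R)$. □

*Proof of Theorem 1.1.* By Lemmas A.1 and A.2, only soundness remains. Take a no-instance, so that $g\notin\mathcal R$. Suppose a grid path from $z(s)$ to $z(g)$ has error at most $(\frac12-2\epsilon)t$ throughout.

We claim that $h=1$ along the path. Otherwise, consider the first move that changes $h$. Both of its ends have $h\le2$, so both are accurate. Since $\delta<\frac12$, Lemma A.3 gives an $n$-tuple $T$ that passes at both ends. At each end, $h$ then equals the sum of the entries of $z_{V(T)}$. The move did not change that table, a contradiction.

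Every weight on the path is therefore accurate and has an explanation by Lemma A.5. At the endpoints choose the explanations $\mathbf 1_s$ and $\mathbf 1_g$. Applying Lemma A.6 to each move gives $1=\mathbf 1_s(\mathcal R)=\mathbf 1_g(\mathcal R)=0$, which is absurd. Hence $\beta>(\frac12-2\epsilon)t$. □

The paths of Lemma A.2 stay in $\{0,1\}^d$, and every path in that cube is a grid path. The same reduction thus applies to binary weights.

## B THE CHAMBER MODEL: POLYNOMIAL TIME AND NP

### B.1 Two Arcs of a Circle

**Lemma B.1.** *Let $w_0,w_1$ be generic, and let $\mu=\max(e(w_0),e(w_1))$. The bottleneck between their chambers satisfies*
$$\mu\le\beta\le|E(w_0)\cup E(w_1)|\le2\mu\qquad\text{and}\qquad\beta\le\frac{t+\mu}2 .$$
*In particular, $\beta\le\mu+t/3$.*

*Proof.* The lower bound holds because every path contains its endpoints. If $d=1$, the chambers are equal or adjacent, so $\beta=\mu$. Assume $d\ge2$.

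Perturb $w_1$ within its chamber so that it avoids the line $\mathbb Rw_0$ and every subspace $F+\mathbb Rw_0$, where $F$ is the intersection of two distinct sample hyperplanes. These are finitely many proper subspaces. The plane spanned by $w_0,w_1$ then meets each $F$ only at the origin. Normalize both weights. The unit circle of this plane crosses the hyperplanes one at a time, so each of its two arcs from $w_0$ to $w_1$ traces a walk of chambers.

Points of the shorter arc are nonnegative combinations of $w_0$ and $w_1$. They err only on $E(w_0)\cup E(w_1)$, which proves the first upper bound.

For the second, we may assume $\beta>\mu$. The two arcs then contain interior generic points $p$ and $p'$, one on each, of error at least $\beta$. If $p'=-p$, then $2\beta\le e(p)+e(p')=t$. Otherwise the shorter arc between $p$ and $p'$ contains $w_0$ or $w_1$. That endpoint is a positive combination of $p$ and $p'$, so it errs on $E(p)\cap E(p')$. Hence $\mu\ge2\beta-t$.

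Finally, $\beta-\mu\le\min(\mu,\frac{t-\mu}2)\le t/3$. □

*Proof of Theorem 1.2(1).* If $b\ge\min(2a,\frac{1+a}2)$, accept exactly when $\mu\le at$. This is correct by Lemma B.1.

Otherwise choose positive rationals $\alpha,\eta$ with $\alpha+\eta\le a$ and $\min(2\alpha,\frac{1+\alpha}2)-\eta>b$. Put $c=\min(\alpha,\frac{1-\alpha}2)$, so that $\alpha+c-\eta>b$ and $\alpha+2c\le1$.

Take a sample $x_1,\dots,x_n\in\mathbb Q^D$ from Proposition 2.4. The new weights are $(u,h,h')\in\mathbb R^{D+2}$. Using repetitions, form a sample with three groups of examples:

- the forms $\langle u,x_i\rangle+h$, equally often, making up a fraction $2c$;
- the form $-h$, making up a fraction $\alpha$;
- the form $h'$, making up the remainder.

A generic weight for the original sample occurs among the vectors $(1,j,\dots,j^{D-1})$ with $1\le j\le nD$, since each example vanishes on fewer than $D$ of them. Negating and scaling it as needed gives $u_1$ with error at most $n/2$ and $|\langle u_1,x_i\rangle|>1$ for all $i$. The endpoints are $(0,1,1)$ and $(u_1,-1,1)$. Both are generic, with errors $\alpha t$ and at most $ct\le\alpha t$.

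In a yes-instance, let $u_*$ be generic with error at most $\eta n$, scaled in the same way. Consider the weights
$$(0,1,1),\quad(u_*,1,1),\quad(u_*,-1,1),\quad(u_1,-1,1).$$
The error sets of consecutive weights have a union of size at most $(\alpha+\eta)t$. By Lemma B.1, $\beta\le at$.

In a no-instance, every path crosses a facet in the hyperplane $h=0$. Choose a point $(u,0,h')$ of this facet on no other hyperplane. Then $u$ is generic for the original sample, and so has error at least $(\frac12-\eta)n$. The chamber on the side $h>0$ makes the corresponding errors in the first group and errs on the whole second group. Its error is at least $(2c(\frac12-\eta)+\alpha)t\ge(\alpha+c-\eta)t>bt$. □

### B.2 Short Certificates

*Proof of Theorem 1.2(2).* Define an auxiliary graph on the chambers of error at most $at$. Join two of them if they are adjacent or if the union of their error sets has size at most $bt$. A certificate is a path between the endpoints in this graph. It can be checked in time polynomial in its length and the input size. By Lemma B.1 and $a\le b$, it implies $\beta\le bt$, so no-instances have none.

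In a yes-instance a certificate exists. Take a shortest one and select every second vertex, starting with the first. No two selected chambers are joined. Let $A_1,\dots,A_k$ be their sets of correctly classified examples, and let $Q$ be the denominator of $b$. Then $|A_i|\ge(1-a)t$. For $i\ne j$, the integer $|A_i\cap A_j|$ is less than $(1-b)t$, so
$$|A_i\cap A_j|\le(1-b)t-\tfrac1Q\le(1-a)^2t-\tfrac1Q .$$
The Cauchy–Schwarz inequality gives
$$k^2(1-a)^2t\le\frac1t\Big(\sum_i|A_i|\Big)^2\le\sum_{i,j}|A_i\cap A_j|\le kt+k^2(1-a)^2t-\frac{k(k-1)}Q .$$
Thus $k\le Qt+1$, and the certificate has at most $2(Qt+1)$ vertices. □

## C THE CHAMBER MODEL: POLYNOMIAL-SPACE HARDNESS

### C.1 A Test for a Dominant Coordinate

A coordinate $p$ of $z\in\mathbb R^q$ is *dominant* if $z_p>\sum_{p'\ne p}|z_{p'}|$.

**Lemma C.1.** *Let $q\ge3$ and $\eta>0$, and let $\alpha\in(0,\frac3{20}]$ be rational. There is a finite multiset $\mathcal D$ of vectors in $\mathbb Q^q$, none with a zero entry, such that a uniform $v\in\mathcal D$ satisfies*

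1. *$\Pr[v_p<0]=\alpha$ for every $p$;*
2. *$\Pr[\langle v,z\rangle\le0]\ge(1-\eta)(2\alpha-\alpha^2)$ for every $z$ without a dominant coordinate.*

*Proof.* Draw $\delta$ uniformly from $\{(8q^2)^{-j}:1\le j\le\lceil1/\eta\rceil\}$. Independently, draw independent $\zeta_1,\dots,\zeta_q$ taking the values $-1,0,1$ with probabilities $\alpha,1-2\alpha,\alpha$. Set
$$v_p=\begin{cases}-1-\delta&\text{if }\zeta_p=-1,\\ \delta&\text{if }\zeta_p=0,\\ 1-\delta&\text{if }\zeta_p=1.\end{cases}$$
All probabilities are rational, so this is the uniform distribution on a finite multiset. The first property is immediate.

The second property is trivial for $z=0$. Otherwise, reorder and scale so that $1=|z_1|\ge|z_2|\ge\cdots\ge|z_q|$, and put $\tau=\sum_{p\ge3}|z_p|\le q|z_3|$. At most one value of $\delta$ lies strictly between $\tau/(2q^2)$ and $4\tau$. It suffices to show that, for each other value, $\langle v,z\rangle\le0$ with probability at least $2\alpha-\alpha^2$ over $\zeta$.

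*Case 1: $\tau\ge2q^2\delta$.* Here $|z_3|\ge2q\delta$, so $|\langle v-\zeta,z\rangle|\le q\delta\le|z_3|/2$. Let $\theta=\Pr[|\langle\zeta,z\rangle|<|z_3|/2]$. By the symmetry of $\zeta$, we have $\Pr[\langle v,z\rangle\le0]\ge(1-\theta)/2$.

To bound $\theta$, we may take $z_1,z_2,z_3$ positive, again by symmetry. Generate each of $\zeta_1,\zeta_2,\zeta_3$ by making it uniform on $\{-1,0,1\}$ with probability $3\alpha$, and zero otherwise. Condition on which of them are uniform, and on $\zeta_4,\dots,\zeta_q$. Raising one of the first three coordinates increases $\langle\zeta,z\rangle$ by at least $z_3$. So the outcomes counted by $\theta$ form an antichain. Lemma 2.6 and averaging give
$$\theta\le\Pr[\zeta_1+\zeta_2+\zeta_3=0]=(1-2\alpha)^3+6\alpha^2(1-2\alpha).$$
Therefore $(1-\theta)/2\ge3\alpha-9\alpha^2+10\alpha^3$. This is at least $2\alpha-\alpha^2$, since $1-8\alpha+10\alpha^2\ge0$ for $\alpha\le\frac3{20}$.

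In the remaining cases $\tau\le\delta/4$, so $|\sum_{p\ge3}v_pz_p|\le2\tau\le\delta/2$. Also, if $z_1=1$ then $|z_2|\ge1-\tau$, because the first coordinate is not dominant.

*Case 2: $\tau\le\delta/4$, and $z_1,z_2$ are both positive.* Then $\langle v,z\rangle\le v_1+v_2+4\tau\le v_1+v_2+\delta$. If $\zeta_1=-1$ or $\zeta_2=-1$, then $v_1+v_2\le-2\delta$, so $\langle v,z\rangle<0$. This event has probability $2\alpha-\alpha^2$.

*Case 3: $\tau\le\delta/4$, and $z_1,z_2$ are not both positive.* Either $z_1=-1$, or $z_1=1$ and $z_2\le-1+\tau$. In both situations $z_1+z_2\le\tau$. Choose $\kappa\in\{\pm1\}$ with $\kappa z_2=|z_2|$. Each of the following three disjoint events forces $\langle v,z\rangle\le0$.

(a) $\zeta_1=-z_1$ and $\zeta_2\ne\kappa$. Then $\langle v,z\rangle\le-1+2\delta+\delta/2<0$. The probability is $\alpha(1-\alpha)$.

(b) $\zeta_1=0$ and $\zeta_2=-\kappa$. Then $\langle v,z\rangle\le\delta z_1-(1-\delta)|z_2|+\delta/2$. This is negative if $z_1=-1$, and also if $z_1=1$ and $|z_2|\ge1-\tau$. The probability is $\alpha(1-2\alpha)$.

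(c) $\zeta_1=\zeta_2=0$ and $Y\le-|z_3|/2$, where $Y=\sum_{p\ge3}\zeta_pz_p$. Then
$$\langle v,z\rangle\le\delta(z_1+z_2)+Y+\delta\tau\le(2q\delta-\tfrac12)|z_3|\le0.$$
We claim that $\Pr[Y\le-|z_3|/2]\ge\alpha$. This is trivial if $z_3=0$. Otherwise, given the other coordinates, at most one value of $\zeta_3$ makes $|Y|<|z_3|/2$. That event thus has probability at most $1-2\alpha$, and the symmetry of $Y$ proves the claim. So (c) has probability at least $\alpha(1-2\alpha)^2$.

The three probabilities sum to at least $3\alpha-7\alpha^2+4\alpha^3$. This is at least $2\alpha-\alpha^2$, since $1-6\alpha+4\alpha^2\ge0$ for $\alpha\le\frac3{20}$. □

### C.2 The Reduction

*Proof of Theorem 1.2(3).* Membership in PSPACE was noted in Section 2.1. For hardness, choose a rational $\alpha\in(0,a)$ and $\eta\in(0,1)$ with $(1-\eta)^2(2\alpha-\alpha^2)>b$. Choose $r$ with $2(1-\epsilon_0)^r\le\eta$. Let $\mathcal D$ be given by Lemma C.1 with $q=7^r$.

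*Construction.* Take an instance of Proposition 2.3 on $m$ variables, and write truth values as $\pm1$. A *block* is a disjoint $r$-tuple of clauses. For large $C$, at least half of all $r$-tuples are blocks. The *labels* of a block $T$ are the $7^r$ assignments $p\in\{\pm1\}^{V(T)}$ satisfying its clauses.

The weight space $\mathcal W$ consists of the families $w=(u,(z_T)_T)$, with $u\in\mathbb R^m$ and each $z_T\in\mathbb R^q$ indexed by the labels of $T$, such that
$$u|_{V(T)}=\sum_pz_T(p)\,p\qquad\text{for every block }T. \tag{3}$$
Computing a rational basis identifies this linear space with some $\mathbb R^d$. The sample contains the form $\langle v,z_T\rangle$ for every block $T$ and every $v\in\mathcal D$.

The labels of $T$ span $\mathbb R^{V(T)}$. Indeed, the label making all literals true remains a label after any single flip. So every $u$ extends to a point of $\mathcal W$, and so does every prescribed value of a single $z_T$. It follows that all examples are nonzero on $\mathcal W$, and that the equations $u_i=0$ define distinct hyperplanes of $\mathcal W$.

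For a satisfying assignment $\pi$, let $w(\pi)$ have $u=\pi$ and $z_T=\mathbf 1_{\pi|_{V(T)}}$. By Lemma C.1, this weight is generic and has error exactly $\alpha t$. The endpoints are the chambers of $w(s)$ and $w(g)$. The construction takes polynomial time.

*Completeness.* Let satisfying assignments $\pi,\pi'$ differ in one variable. That variable occurs in at most a $2rB/C$ fraction of the blocks, which is at most $a-\alpha$ for large $C$. The examples of all other blocks take the same values at $w(\pi)$ and $w(\pi')$. Hence $|E(w(\pi))\cup E(w(\pi'))|\le at$. In a yes-instance, applying Lemma B.1 to each flip gives $\beta\le at$.

*Soundness.* Take a no-instance and any path of chambers between the endpoints. Add the hyperplanes $u_i=0$ to the arrangement. The path lifts to a walk of the finer arrangement, from the chamber of $w(s)$ to that of $w(g)$, that stays inside the chambers of the path. Within an original chamber, use the shorter arc from the proof of Lemma B.1, which stays inside that convex cone. Between adjacent original chambers, cross their common facet at a point on no other hyperplane.

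Along the lifted walk, $\operatorname{sign}(u)$ goes from $s$ to $g$ and changes in at most one variable per step. So some chamber of the original path contains a weight for which $u$ has no zero entry and $\operatorname{sign}(u)$ violates more than $\epsilon_0C$ clauses. Fix this weight.

If $z_T$ has a dominant coordinate $p$, then (3) gives $\operatorname{sign}(u)|_{V(T)}=p$, so $T$ contains no violated clause. Such blocks form a fraction at most $2(1-\epsilon_0)^r\le\eta$. Lemma C.1 applies to all other blocks, so the error of this weight is at least
$$(1-\eta)^2(2\alpha-\alpha^2)\,t>bt .$$
Hence $\beta>bt$. □

*Proof of Corollary 1.3.* We may take $\epsilon$ rational.

For the first part, use the reduction above with $a=b=\frac1{10}$ and budget $\lfloor t/10\rfloor$. Its endpoints have error $\alpha t\le\lfloor t/10\rfloor$, so they are feasible.

For the second part, $2\mu\in[\beta,2\beta]$ by Lemma B.1. A number in $[\beta,(2-\epsilon)\beta]$ decides $\mathrm{GAP}(a,(2-\epsilon)a)$. This problem is PSPACE-hard for every positive rational $a<\min(\epsilon,\frac3{20})$.

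For the third part, $\mu+t/6$ is within $t/6$ of $\beta$ by Lemma B.1. Comparing an estimate within $(\frac16-\epsilon)t$ with $t/2$ decides $\mathrm{GAP}(\frac13,\frac23-\epsilon)$, which is NP-hard by Theorem 1.2(1). □
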